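# Learning to Select Reports: A Short Proof of the Regret Bound for Online MARS

Claude

*Autonomous unpublished manuscript*

This article revisits the main regret guarantee of the Machine Assisted Record Selection (MARS) framework of Shen, Qian, Huyuk, and van der Schaar. We give a one-page proof whose only external inequality is Hoeffding's. Each episode that departs from the greedy policy receives a label that never repeats, and one identity shows that a large label requires a failed confidence interval. The proof also removes a factor $N^2T$ from the logarithmic term, where $N$ is the number of features and $T$ is the report budget. The published statement needs one qualification. Its cost parameter must be the mean reciprocal cost, as the original proof implicitly assumes. We show that the statement is false otherwise, and we give a modified algorithm for mean costs.

CCS Concepts: • **Theory of computation → Online learning algorithms;**

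Additional Key Words and Phrases: Report selection, regret analysis, upper confidence bounds

## 1 INTRODUCTION

A data registry is often filled from overlapping reports that differ in reliability and processing cost. The order of examination then affects how much information is collected within a budget. In the **Machine Assisted Record Selection** (**MARS**) framework [11], this order is chosen by the **varying-order greedy** (**VOG**) policy. When the statistics of the reports are unknown, online VOG learns them while it processes records.

The main analytical result of [11], its Theorem 4, bounds the regret of online VOG. With $N$ features, $D$ reports, at most $T$ reports examined per episode, and $n$ episodes, it states that

$$
\mathrm{Reg}(n)\le N^2T\sum_{j=1}^D\ell_j+\frac13N^2D(D+1)T,
\qquad
\ell_j=\left\lceil\frac{6(N+N^2)^2\log n}{\Delta_j^2}\right\rceil, \tag{1}
$$

where the gaps $\Delta_j$ are defined in Section 2. Two things complicate the analysis. The best report depends on what has already been found in the record, and its score is a ratio of estimated sums. The proof in [11] decomposes the regret over episodes, reports, and steps, and then considers five events over families of histories.

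In this article, we count whole episodes instead and obtain, for $n\ge2$, the stronger bound

$$
\mathrm{Reg}(n)\le\sum_{j=1}^D\ell_j+\frac14N^2D. \tag{2}
$$

Sections 2 and 3 specify the model and the algorithm. Section 4 gives the proof and explains the qualification on costs. Section 5 compares the argument with earlier work, and Section 6 concludes.

## 2 SYSTEM DESCRIPTION AND PROBLEM FORMULATION

### 2.1 Probabilistic Model

A **cell** $(i,j)$ consists of a feature $i\in[N]$ and a report $j\in[D]$. A **record** assigns to each cell a pair $(X_{i,j},C_{i,j})$, independently across cells. The variable $X_{i,j}\sim\mathrm{Bernoulli}(p_{i,j})$ indicates that the feature is present and correct, and $C_{i,j}\ge1$ is the processing cost. Each episode uses a fresh, independent record with the same distribution. We put

$$
\beta_{i,j}=\mathbb E[1/C_{i,j}]\in(0,1],\qquad \alpha_{i,j}=1/\beta_{i,j}. \tag{3}
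$$

For a deterministic cost, $\alpha_{i,j}$ is the cost itself. Section 4.2 discusses (3) for random costs.

### 2.2 Problem Formulation

Within an episode, let $S$ be the set of features still missing, initially $[N]$. At each step, a policy selects an unexamined report $j$ and **reads** the cells $(i,j)$ with $i\in S$, observing their pairs. Features with $X_{i,j}=1$ then leave $S$. The episode ends after $T$ steps, where $1\le T\le D$, or when $S$ is empty. Its reward is $N-|S|$, and $f_{\mathrm{avg}}(\pi)$ denotes the expected reward of a policy $\pi$.

The VOG policy $\pi^g$ selects, with a fixed rule for ties, an unexamined report of largest **score**

$$
s_j(S)=\frac{\sum_{i\in S}p_{i,j}}{\sum_{i\in S}\alpha_{i,j}}\in[0,1]. \tag{4}
$$

The **gap** $\Delta_j$ is the minimum of $s_g(S)-s_j(S)$ over the histories within an episode at which $j$ is unexamined and $\pi^g$ selects a report $g\ne j$. If there is no such history, then $\Delta_j=\infty$. A zero gap makes (1) vacuous, so we assume that all gaps are positive.

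A learner that follows policy $\pi_\tau$ in episode $\tau$ has regret

$$
\mathrm{Reg}(n)=n f_{\mathrm{avg}}(\pi^g)-\mathbb E\sum_{\tau=1}^n f_{\mathrm{avg}}(\pi_\tau).
$$

## 3 ONLINE ALGORITHM

Algorithm 1 restates Algorithm 4 of [11]. For each cell, it stores the number $K_{i,j}$ of observations, the average $\hat p_{i,j}$ of the observed indicators, and the average $\hat\beta_{i,j}$ of the observed reciprocal costs. Logarithms are natural.

> **ALGORITHM 1:** Online VOG
>
> **Initialize:** Observe each cell a fixed, positive number of times.
>
> **For** episodes $\tau=1,2,\ldots$:
>
> 1. For each cell, compute
> $$\rho=\sqrt{1.5\log\tau/K},\quad \bar p=\min\{1,\hat p+\rho\},\quad \bar\beta=\min\{1,\hat\beta+\rho\},\quad \bar\alpha=1/\bar\beta.$$
> 2. Run VOG with the scores $\bar s_j(S)$ obtained by substituting $\bar p,\bar\alpha$ in (4).
> 3. Update $K$, $\hat p$, and $\hat\beta$ for the cells that were read.

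## 4 PERFORMANCE ANALYSIS

### 4.1 Online VOG

An episode **deviates** if, at some step, the algorithm selects a report other than the one $\pi^g$ would select from the same history. Let $M$ be the number of deviating episodes among the first $n$. Theorem 1 controls both $M$ and the regret.

**Theorem 1.** *Let $n\ge2$ and $L_j=6(N+1)^2\log n/\Delta_j^2$. Algorithm 1 satisfies*

$$
\mathrm{Reg}(n)\le N\,\mathbb E[M],
\qquad
\mathbb E[M]\le N\sum_{j=1}^D L_j+\frac{ND}{4}. \tag{5}
$$

**Proof.** Run $\pi^g$ and $\pi_\tau$ on the same record. Their rewards are equal unless the episode deviates, and they always differ by at most $N$. This gives the first inequality.

*Confidence.* Call an episode *accurate* if, at its start, $|\hat p-p|\le\rho$ and $|\hat\beta-\beta|\le\rho$ in every cell. The decision to read a cell precedes its observation, and its pair is independent of everything seen so far. We may therefore generate the observations of each cell in advance as an i.i.d. list.

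Hoeffding's inequality [6] says that an average of $K$ i.i.d. variables in $[0,1]$ differs from its mean by more than $x$ with probability at most $2e^{-2Kx^2}$. In episode $\tau$ there are $2ND$ averages, each with at most $\tau$ possible sample sizes. Hence

$$
\mathbb P(\text{episode }\tau\text{ is inaccurate})\le 2ND\cdot\tau\cdot2\tau^{-3}=4ND/\tau^2. \tag{6}
$$

*Labels.* Suppose that episode $\tau\le n$ deviates. At its first deviation, let $S$ be the missing set, $j$ the selected report, and $g$ the choice of $\pi^g$. Among the cells of $S\times\{j\}$, choose one that was read in the fewest earlier episodes, say $k-1$ of them. Label the episode with this cell and the number $k$. The cell is read in this episode, so no label repeats. Thus at most $N\sum_jL_j$ episodes have a label with $k\le L_j$.

*Large labels.* Suppose instead that $k>L_j$. The deviation shows that $\Delta_j\le1$, so $\tau\ge k>24\log2>16$. Every cell of $S\times\{j\}$ has $K\ge k$, so its radius $\rho$ is at most

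$$
r=\sqrt{1.5\log n/k}<\frac{\Delta_j}{2(N+1)}.
$$

We claim that the episode is inaccurate. Otherwise, $\bar p-p$ and $\bar\beta-\beta$ lie in $[0,2\rho]$ in every cell. In particular, $\bar p\ge p$ and $\bar\alpha\le\alpha$. Since the algorithm selected $j$, the scores at $S$ satisfy

$$
\bar s_j\ge\bar s_g\ge s_g\ge s_j+\Delta_j. \tag{7}
$$

On the other hand, dropping the index $j$, definition (4) gives

$$
(\bar s-s)\sum_{i\in S}\bar\alpha_i=\sum_{i\in S}\big[(\bar p_i-p_i)+s(\alpha_i-\bar\alpha_i)\big]. \tag{8}
$$

Here $\alpha_i-\bar\alpha_i=\alpha_i\bar\alpha_i(\bar\beta_i-\beta_i)$. Since $\bar\alpha_i\ge1$ and $s\alpha_i\le\sum_{h\in S}p_h\le N$, the $i$th summand is at most $2r\bar\alpha_i+2rN\bar\alpha_i$. Therefore $\bar s_j-s_j\le2(N+1)r<\Delta_j$, contradicting (7).

A label with $k>L_j$ thus occurs only in an inaccurate episode $\tau\ge17$. By (6), the expected number of such episodes is at most $4ND\sum_{\tau\ge17}\tau^{-2}\le ND/4$. □

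Since $N^2L_j\le\ell_j$, Theorem 1 gives (2), and hence (1), for $n\ge2$. For $n=1$, the regret is zero if $D=1$, and otherwise it is at most $N\le N^2D(D+1)T/3$. So (1) holds for every $n$, with its stated constants.

### 4.2 Random Costs

This subsection is not needed for the proof above. It explains why the convention (3) is required.

In [11], $\beta_{i,j}$ is introduced as $1/\mathbb E[C_{i,j}]$. However, the algorithm averages reciprocal costs, and the proof applies Hoeffding's inequality to that average with center $\beta_{i,j}$. This step requires $\beta_{i,j}=\mathbb E[1/C_{i,j}]$. By strict convexity of $1/x$, the two definitions agree exactly when the cost is deterministic.

Theorem 1 covers all deterministic costs of at least $1$, which may vary from cell to cell. Under (3), it also covers all random costs of at least $1$. Theorem 2 shows that the remaining reading of (1) is false.

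**Theorem 2.** *If $\pi^g$ and the gaps are defined using $\alpha_{i,j}=\mathbb E[C_{i,j}]$, then Algorithm 1 has linear regret on an instance with bounded costs and positive gaps.*

**Proof.** Take $N=T=1$ and $D=2$. Report 1 has $p=1$ and cost $3$. Report 2 has $p=3/4$ and a cost uniform on $\{1,9\}$. With mean costs, the scores are $1/3$ and $3/20$, so the benchmark selects report 1.

Under (3), the scores are $1/3$ and $5/12$, so report 2 leads by $1/12$. By Theorem 1, the algorithm selects report 1 at most $3456\log n+1/2$ times in expectation. Every other episode loses $1/4$ against the mean-cost benchmark. The regret is therefore at least $(n-3456\log n-1/2)/4$ for $n\ge2$. □

The mean-cost benchmark can still be learned by averaging the costs themselves.

**Theorem 3.** *Suppose that all costs lie in $[1,B]$ for a known $B\ge2$, and define $\pi^g$ and the gaps using $\alpha_{i,j}=\mathbb E[C_{i,j}]$. Modify Algorithm 1 to use $\bar\alpha=\max\{1,\hat\alpha-(B-1)\rho\}$, where $\hat\alpha$ is the average observed cost. Then, for $n\ge2$,*

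$$
\mathrm{Reg}(n)\le N^2\sum_{j=1}^D\frac{6B^2\log n}{\Delta_j^2}+\frac14N^2D.
$$

*In particular, (1) holds for the modified algorithm whenever $B\le\sqrt T\,(N+N^2)$.*

**Proof.** In the definition of accuracy, replace the condition on $\hat\beta$ by $|\hat\alpha-\alpha|\le(B-1)\rho$. Hoeffding's inequality for $(C-1)/(B-1)$ gives (6) again. In an accurate episode, $0\le\alpha-\bar\alpha\le2(B-1)\rho$, so (7) still holds. Since $s\le1\le\bar\alpha_i$, the $i$th summand of (8) is at most $2Br\bar\alpha_i$. The proof of Theorem 1 now applies with $B$ in place of $N+1$. □

## 5 RELATED WORKS

The closest work is Appendix A of [11], which is the only earlier proof of (1) known to us. Online VOG adapts the optimistic algorithm of Gabillon et al. [5], and the idea of charging regret to departures from the greedy policy comes from these two papers. Optimism, sample-count thresholds, and the union bound over sample sizes go back at least to Auer et al. [1].

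Our proof keeps these ideas and removes three parts of the argument in [11].

- **The sum over episodes, reports, and steps** is replaced by one label per episode. This saves the factor $T$.
- **The five events over families of histories** are replaced by the single event in (6). That event involves neither the history within the episode nor the selected and greedy reports.
- **The Lipschitz estimate** with constant $N+N^2$, stated there without proof, is replaced by identity (8). This gives the constant $N+1$ and saves the factor $N^2$.

The appendix of [11] also ends with the additive term $\pi^2ND(D+1)T/3$, which differs from the one in (1). We obtain the stated term because large labels cannot occur in the first 16 episodes.

The individual techniques are standard. A common confidence event and counters for individual arms are used for combinatorial bandits by Chen et al. [2] and Kveton et al. [7]. Their theorems measure gaps in the reward of a whole action, whereas (1) measures gaps in the score of one step. Lin et al. [9] and Tekin and van der Schaar [12] prove logarithmic regret against greedy benchmarks for other algorithms and models.

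Generating observations in advance is the reward-stack model described in [8]. Clearing the denominator as in (8) is familiar from fractional programming [4]. The modification in Theorem 3 follows the usual treatment of reward-to-cost ratios in budgeted bandits [3, 10].

## 6 CONCLUSIONS

The regret bound for online VOG follows from one union bound, one labeling of episodes, and one identity. The argument improves the published bound and controls the number of episodes in which the learner differs from VOG at all. With random costs, the published algorithm learns the greedy policy for harmonic-mean costs. Learning the policy for arithmetic-mean costs requires a different estimator, to which the same proof applies.

## REFERENCES

[1] Peter Auer, Nicolò Cesa-Bianchi, and Paul Fischer. 2002. Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47 (2002), 235–256.

[2] Wei Chen, Yajun Wang, Yang Yuan, and Qinshi Wang. 2016. Combinatorial multi-armed bandit and its extension to probabilistically triggered arms. *Journal of Machine Learning Research* 17 (2016). arXiv:1407.8339.

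[3] Wenkui Ding, Tao Qin, Xu-Dong Zhang, and Tie-Yan Liu. 2013. Multi-armed bandit with budget constraint and variable costs. In *Proceedings of the 27th AAAI Conference on Artificial Intelligence*.

[4] Werner Dinkelbach. 1967. On nonlinear fractional programming. *Management Science* 13, 7 (1967), 492–498.

[5] Victor Gabillon, Branislav Kveton, Zheng Wen, Brian Eriksson, and S. Muthukrishnan. 2013. Adaptive submodular maximization in bandit setting. In *Advances in Neural Information Processing Systems 26*. 2697–2705.

[6] Wassily Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 301 (1963), 13–30.

[7] Branislav Kveton, Zheng Wen, Azin Ashkan, and Csaba Szepesvári. 2015. Tight regret bounds for stochastic combinatorial semi-bandits. In *Proceedings of the 18th International Conference on Artificial Intelligence and Statistics*. arXiv:1410.0949.

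[8] Tor Lattimore and Csaba Szepesvári. 2020. *Bandit Algorithms*. Cambridge University Press.

[9] Tian Lin, Jian Li, and Wei Chen. 2015. Stochastic online greedy learning with semi-bandit feedbacks. In *Advances in Neural Information Processing Systems 28*. 352–360.

[10] Pierre Perrault, Vianney Perchet, and Michal Valko. 2019. Exploiting structure of uncertainty for efficient matroid semi-bandits. arXiv:1902.03794.

[11] Cong Shen, Zhaozhi Qian, Alihan Huyuk, and Mihaela van der Schaar. 2022. MARS: Assisting human with information processing tasks using machine learning. *ACM Transactions on Computing for Healthcare* 3, 2, Article 21 (2022). https://doi.org/10.1145/3494582

[12] Cem Tekin and Mihaela van der Schaar. 2015. Episodic multi-armed bandits. arXiv:1508.00641.
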